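\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\OM}{\mathrm{O}_M}
\newcommand{\wto}{\rightarrow^\ast}
\newcommand{\Opt}{\operatorname{Arg\,min}_{\G'_k} I}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\rsol}{rsol}

\begin{document}

\title{A short proof of the reduction theorem for dimension reduction\\ over tempered distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takhanov's reduction theorem identifies the minimizers of an objective over distributions concentrated on $k$-dimensional subspaces with the limits of near-minimizers of a penalized objective over Schwartz functions. We give a short self-contained proof under the original hypotheses. One estimate for the commutator of a Gaussian smoothing with a Lipschitz multiplier supplies all the approximation properties that are needed, and one chain of inequalities gives both inclusions of the theorem. The argument also shows that limits of near-minimizers are optimal without the trace bound assumed originally.
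\end{abstract}

\section{Introduction}
{\em Linear dimension reduction} asks for a $k$-dimensional subspace of $\R^n$ that retains the essential information in a dataset. In the framework of Takhanov~\cite{Takhanov}, the unknown is a subspace together with a tempered distribution on it. Such distributions form a class $\G'_k$, and one has to solve
\begin{equation}\label{main-task}
I(f)\rightarrow\min_{f\in\G'_k}
\end{equation}
for a loss $I$. The alternating scheme of~\cite{Takhanov} works instead with ordinary functions and addresses the task
\begin{equation}\label{penalized}
I(f)+\lambda R(f)\rightarrow\inf_{f\in\Sw(\R^n)}.
\end{equation}
Here $R(f)$ is the sum of the $n-k$ smallest eigenvalues of a Gram matrix $M_f$ of the functions $x_1f,\dots,x_nf$.

{\bf The reduction theorem.} The framework rests on the fact that, under regularity conditions, \eqref{penalized} recovers exactly the solutions of~\eqref{main-task} as $\lambda\to+\infty$. This is Theorem~7 of~\cite{Takhanov}, which combines two inclusions, Theorems~5 and~6 there. We prove all three statements, the two inclusions in a stronger form. No result of~\cite{Takhanov} is used.

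{\bf The simplifications.} The original argument occupies Appendix~D of~\cite{Takhanov} and draws on two lemmas from its Appendix~A. Ours differs in four places.
\begin{enumerate}
\item The original estimates the Gram matrix of a smoothed distribution block by block, and obtains weak convergence of the smoothings from the Banach--Steinhaus theorem. Both steps are replaced by the elementary inequality~\eqref{commutator}.
\item The original proves the two inclusions separately. For the second it constructs new penalty parameters and interlaces them with the given ones. We fit the smoothing to the given parameters, and both inclusions are then read off from the chain~\eqref{chain}.
\item To locate the limiting subspace, the original uses matrix square roots, the Eckart--Young--Mirsky theorem and a perturbation bound that needs $\Tr M_f$ to stay bounded. We pair with a test function before letting the eigenvectors converge. This removes all three tools, and the trace assumption with them.
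\item The structure of the limit is originally found through the Fourier transform and seminorm estimates for an antiderivative, one variable at a time. We use the single identity~\eqref{hadamard}.
\end{enumerate}

{\bf The structure of the paper.} Sections~\ref{prel} and~\ref{classes} fix the notation. Section~\ref{reduction} defines the penalty and states the theorems. The whole proof is in Section~\ref{proofs}. The appendix contains an example that only the stronger statements cover.

\subsection{Related work}
The closest work is~\cite{Takhanov}, which contains the only earlier proof known to us. The setting and the reduction theorem are due to Takhanov. We also keep several ideas from his proof: smoothing by a Gaussian, extracting a limiting subspace by compactness, applying the Cauchy--Schwarz inequality against the range of the kernel operator, and recognizing elements of $\G'_k$ by the linear forms that annihilate them. A precursor of the penalty appears in~\cite{Fourier}.

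The other ingredients are classical in kind. Comparing a near-minimizer with a recovery sequence is the basic argument of $\Gamma$-convergence~\cite{DalMaso}, and it extends the usual convergence proof for penalty methods~\cite[Section~17.1]{NW}. Commutators with mollifiers go back to Friedrichs~\cite{Friedrichs}. The identity~\eqref{hadamard} is Hadamard's lemma with a Gaussian weight, and its use for solving $z_jT=0$ is a textbook device; compare~\cite[Sections~2.7 and~4.3]{FJ} and~\cite{Datchev}. What we need of these arguments is proved below.

\section{Preliminaries and notations}\label{prel}
We write $\Sw=\Sw(\R^n)$ for the complex Schwartz space and $\Sw'$ for its dual. Functions and finite measures are identified with the distributions they define. The pairing $\langle T,\phi\rangle$ is bilinear, and $T_i\wto T$ stands for $\langle T_i,\phi\rangle\to\langle T,\phi\rangle$ for every $\phi\in\Sw$. The complex conjugate of $\psi$ is $\psi^\ast$, and the Lipschitz constant of $\ell$ is $\Lip(\ell)$. The density of $\mathcal N(\mathbf 0,\sigma^2I_n)$ is $G_\sigma=G^n_\sigma$. By the Cauchy--Schwarz inequality, $\int|\bx|G_\sigma(\bx)\,d\bx\le\sqrt n\,\sigma$.

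From distribution theory~\cite{FJ} we take two standard density facts, both also used in~\cite{Takhanov}: $C_c^\infty(\R^n)$ is dense in $\Sw$, and every tempered distribution is the weak limit of a sequence of Schwartz functions.

\section{Basic function classes}\label{classes}
A distribution $T\in\Sw'$ belongs to $\G'_k$ if, in some orthonormal coordinates $(\by,\bz)\in\R^k\times\R^{n-k}$, it has the form $g\otimes\delta^{n-k}$ with $g\in\Sw'(\R^k)$, that is,
\[
\langle T,\phi\rangle=\langle g,\phi(\cdot,\mathbf 0)\rangle,\qquad\phi\in\Sw.
\]
The subclass $\G_k$ is obtained by requiring $g\in\Sw(\R^k)$. Approximating $g$ shows that every element of $\G'_k$ is the weak limit of a sequence in $\G_k$.

An element $s=g\otimes\delta^{n-k}$ of $\G_k$ is a complex measure carried by a $k$-dimensional subspace, with total variation $\|s\|=\|g\|_{L_1}<\infty$. Its product with a linear form is again in $\G_k$. Its smoothing $s\ast G_\sigma=(g\ast G^k_\sigma)\otimes G^{n-k}_\sigma$ is in $\Sw$.

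\section{Reduction of the optimization problem to ordinary functions}\label{reduction}
Apart from the set $\sol(I,R)$, the notions of this section are those of~\cite[Section~5]{Takhanov}.

\subsection{Proper kernels and the penalty function}
\begin{definition}
A bounded function $M:\R^n\times\R^n\to\mathbb C$ is a {\em proper kernel} if $\OM u(\bx)=\int M(\bx,\bx')u(\bx')\,d\bx'$ defines a strictly positive self-adjoint operator $L_2(\R^n)\to L_2(\R^n)$, and the Schwartz functions in its range are dense in $\Sw$.
\end{definition}

Fix a proper kernel $M$ and put $\gamma=(\sup|M|)^{1/2}$. The form $\langle f|M|u\rangle=\int f^\ast\,\OM u\,d\bx$ is an inner product on $L_2(\R^n)$, whose norm we write as $\|\cdot\|_M$. For $f\in\Sw$ let
\[
M_f=\big[\operatorname{Re}\langle x_jf|M|x_lf\rangle\big]_{j,l=1}^n .
\]
Directly from the definitions,
\begin{equation}\label{basic}
\|f\|_M\le\gamma\|f\|_{L_1},\qquad \bv^TM_f\bv=\|(\bv\cdot\bx)f\|_M^2\qquad(f\in\Sw,\ \bv\in\R^n).
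\end{equation}
So the symmetric matrix $M_f$ is positive semidefinite. The penalty $R(f)\ge0$ is the sum of its $n-k$ smallest eigenvalues.

For $s\in\G_k$ the entries of $M_s$ are defined as limits of smoothed products. We need only the trace,
\begin{equation}\label{trace}
\Tr M_s=\sum_{j=1}^n\lim_{\sigma\to+0}\|(x_js)\ast G_\sigma\|_M^2 .
\end{equation}
The condition $\Tr M_s\le C$ is understood to include the existence of these limits.

\subsection{Regular solutions and reduction theorems}
As in~\cite{Takhanov}, the objective $I:\G'_k\cup\Sw\to[0,\infty)$ is assumed throughout to satisfy
\begin{equation}\label{continuity}
f_i\in\Sw,\quad f_i\wto T\in\G'_k\quad\Longrightarrow\quad I(f_i)\to I(T).
\end{equation}
Let $\B_k$ be the set of weak limits of sequences $\{s_i\}\subseteq\G_k$ with $\sup_i\Tr M_{s_i}<\infty$. Solutions of~\eqref{main-task} that lie in $\B_k$ are called {\em regular}. Let $m(\lambda)$ be the infimum in~\eqref{penalized}.

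\begin{definition}
A sequence $\{f_i\}\subseteq\Sw$ {\em solves}~\eqref{penalized} if there are $\lambda_i\to+\infty$ and $\epsilon_i\to+0$ with
\[
I(f_i)+\lambda_iR(f_i)\le m(\lambda_i)+\epsilon_i .
\]
It solves~\eqref{penalized} {\em regularly} if also $\sup_i\Tr M_{f_i}<\infty$. The weak subsequential limits in $\Sw'$ of all solving sequences form the set $\sol(I,R)$. Those of regularly solving sequences form its subset $\rsol(I,R)$.
\end{definition}

\begin{theorem}\label{first}
For every proper kernel, $\sol(I,R)\subseteq\Opt$.
\end{theorem}

\begin{theorem}\label{second}
For every proper kernel such that $\sol(I,R)\ne\emptyset$,
\[
\Opt\subseteq\sol(I,R)\qquad\text{and}\qquad\big(\Opt\big)\cap\B_k\subseteq\rsol(I,R).
\]
\end{theorem}

Since $\rsol(I,R)\subseteq\sol(I,R)$, these statements contain Theorems~5 and~6 of~\cite{Takhanov}, respectively. Together they immediately give its Theorem~7.

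\begin{theorem}[Takhanov's reduction theorem]
Let $M$ be a proper kernel. Suppose that every solution of~\eqref{main-task} is regular and that $\rsol(I,R)\neq\emptyset$. Then $\rsol(I,R)=\Opt$.
\end{theorem}

\section{Proofs of Theorems~\ref{first} and~\ref{second}}\label{proofs}
The following two lemmas show that $\G'_k$ consists exactly of the weak limits of Schwartz functions whose penalty tends to zero.

\begin{lemma}\label{limit}
If $f_i\in\Sw$, $f_i\wto T\in\Sw'$ and $R(f_i)\to0$, then $T\in\G'_k$.
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis $\bv^i_1,\dots,\bv^i_n$ of $M_{f_i}$, ordered by decreasing eigenvalue. Along a subsequence it converges to an orthonormal basis $\bv_1,\dots,\bv_n$. Let $j>k$, and let $\psi=\OM u\in\Sw$ with $u\in L_2(\R^n)$. By the Cauchy--Schwarz inequality and~\eqref{basic},
\[
\big|\langle(\bv^i_j\cdot\bx)f_i,\psi^\ast\rangle\big|=\big|\langle(\bv^i_j\cdot\bx)f_i|M|u\rangle\big|\le\sqrt{R(f_i)}\,\|u\|_M\to0 .
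\]
The pairing on the left is the finite sum $\sum_l(\bv^i_j)_l\langle f_i,x_l\psi^\ast\rangle$, so it tends to $\langle(\bv_j\cdot\bx)T,\psi^\ast\rangle$. The functions $\psi^\ast$ are dense in $\Sw$, hence $(\bv_j\cdot\bx)T=0$. In the coordinates $(\by,\bz)$ of the basis $\bv_1,\dots,\bv_n$ this reads $z_1T=\dots=z_{n-k}T=0$.

For $\phi\in C_c^\infty(\R^n)$ put $w=e^{|\bz|^2}\phi\in C_c^\infty(\R^n)$. Integrating the derivative of $t\mapsto w(\by,t\bz)$ gives
\begin{equation}\label{hadamard}
\phi(\by,\bz)=e^{-|\bz|^2}\phi(\by,\mathbf 0)+\sum_{j=1}^{n-k}z_j\,e^{-|\bz|^2}\int_0^1(\partial_{z_j}w)(\by,t\bz)\,dt .
\end{equation}
Each integral is bounded together with all its derivatives and vanishes for large $|\by|$, so its product with $e^{-|\bz|^2}$ is in $\Sw$. Therefore $T$ annihilates the sum. Define $g\in\Sw'(\R^k)$ by $\langle g,\chi\rangle=\langle T,e^{-|\bz|^2}\chi(\by)\rangle$. By~\eqref{hadamard}, $T$ agrees with $g\otimes\delta^{n-k}$ on $C_c^\infty(\R^n)$, and hence on $\Sw$.
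\end{proof}

\begin{lemma}\label{recovery}
For any $T\in\G'_k$ and any numbers $\lambda_i\ge1$ there are $h_i\in\Sw$ with $h_i\wto T$ and $\lambda_iR(h_i)\to0$. If also $T\in\B_k$, they can be chosen with $\sup_i\Tr M_{h_i}<\infty$.
\end{lemma}

\begin{proof}
Take $s_i\in\G_k$ with $s_i\wto T$. Put $h_i=s_i\ast G_{\sigma_i}$, where $\sigma_i>0$ is so small that $\eta_i=\sqrt n\,\sigma_i\|s_i\|\le1/(i\lambda_i)$. For every Lipschitz function $\ell$,
\begin{equation}\label{commutator}
\big\|\ell h_i-(\ell s_i)\ast G_{\sigma_i}\big\|_{L_1}
=\int\Big|\int\big(\ell(\bx)-\ell(\bx')\big)G_{\sigma_i}(\bx-\bx')\,ds_i(\bx')\Big|\,d\bx
\le\Lip(\ell)\,\eta_i .
\end{equation}
The three claims correspond to three choices of $\ell$.

{\em Convergence.} Let $\ell=\phi\in\Sw$. The function $\phi h_i-(\phi s_i)\ast G_{\sigma_i}$ has integral $\langle h_i,\phi\rangle-\langle s_i,\phi\rangle$, which tends to $0$ by~\eqref{commutator}. So $h_i\wto T$.

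{\em Penalty.} Let $\ell=\bv\cdot\bx$, where $\bv$ is a unit vector orthogonal to the subspace carrying $s_i$. Then $\ell s_i=0$, so \eqref{basic} and~\eqref{commutator} give $\bv^TM_{h_i}\bv\le\gamma^2\eta_i^2$. This holds on the unit sphere of an $(n-k)$-dimensional space. By the min-max principle, each of the $n-k$ smallest eigenvalues of $M_{h_i}$ is at most $\gamma^2\eta_i^2$. So $\lambda_iR(h_i)\le n\gamma^2/i^2$.

{\em Trace.} If $T\in\B_k$, choose the $s_i$ above with $\Tr M_{s_i}\le C$. By~\eqref{trace}, we may take $\sigma_i$ so small that also $\|(x_js_i)\ast G_{\sigma_i}\|_M^2\le C+1$ for all $j$. With $\ell=x_j$, \eqref{basic} and~\eqref{commutator} give $\|x_jh_i\|_M\le\sqrt{C+1}+\gamma$. So $\Tr M_{h_i}=\sum_j\|x_jh_i\|_M^2$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{first} and~\ref{second}]
Let $T\in\sol(I,R)$. After passing to a subsequence, we have a solving sequence $f_i\wto T$ with parameters $\lambda_i\ge1$ and errors $\epsilon_i$. Given any $T'\in\G'_k$, take $h_i\wto T'$ from Lemma~\ref{recovery} for these same $\lambda_i$. By the definitions and~\eqref{continuity},
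\begin{equation}\label{chain}
I(f_i)+\lambda_iR(f_i)-\epsilon_i\ \le\ m(\lambda_i)\ \le\ I(h_i)+\lambda_iR(h_i)\ \longrightarrow\ I(T').
\end{equation}
Since $I\ge0$ and $\lambda_i\to+\infty$, this forces $R(f_i)\to0$. Then $T\in\G'_k$ by Lemma~\ref{limit}, and $I(f_i)\to I(T)$ by~\eqref{continuity}. As $R\ge0$, the chain~\eqref{chain} yields
\[
I(T)\le\liminf_i m(\lambda_i)\le\limsup_i m(\lambda_i)\le I(T').
\]
Since $T'$ was arbitrary, $T$ is a minimizer. This proves Theorem~\ref{first}.

If $T'$ is also a minimizer, then $I(T)=I(T')$, so $m(\lambda_i)\to I(T')$. The gap in the second inequality of~\eqref{chain} therefore tends to $0$, which means that $\{h_i\}$ solves~\eqref{penalized}. Thus $T'\in\sol(I,R)$. If moreover $T'\in\B_k$, we choose $\{h_i\}$ with bounded trace and obtain $T'\in\rsol(I,R)$. This proves Theorem~\ref{second}.
\end{proof}

\section{Conclusions}
The reduction theorem follows from a description of $\G'_k$ by sequences with vanishing penalty and one comparison of objective values. The proof also isolates the role of regularity. As soon as one solving sequence has a weak limit point, $\sol(I,R)=\Opt$, with no condition on traces. The class $\B_k$ is needed only to reach a minimizer along a sequence of bounded trace. Like the original theorem, these statements concern global near-minimizers of~\eqref{penalized}, and they do not assert that the alternating scheme finds them.

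\begin{thebibliography}{9}
\bibitem{Takhanov} R.~Takhanov. Reducing the dimensionality of data using tempered distributions. arXiv:1903.05083. Numbering refers to the version with this title; the first version appeared in March 2019.
\bibitem{Fourier} R.~Takhanov. Fourier analysis perspective for sufficient dimension reduction problem. arXiv:1808.06191, 2018.
\bibitem{DalMaso} G.~Dal Maso. {\em An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{NW} J.~Nocedal and S.~J. Wright. {\em Numerical Optimization}, 2nd edition. Springer, 2006.
\bibitem{Friedrichs} K.~O. Friedrichs. The identity of weak and strong extensions of differential operators. {\em Trans. Amer. Math. Soc.}, 55:132--151, 1944.
\bibitem{FJ} F.~G. Friedlander and M.~Joshi. {\em Introduction to the Theory of Distributions}, 2nd edition. Cambridge University Press, 1998.
\bibitem{Datchev} K.~Datchev. Course 18.104, Homework 8, 2013. \url{https://www.math.purdue.edu/~kdatchev/18.104/hw8.pdf}.
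\end{thebibliography}

\appendix
\section{A minimizer that is reached only with unbounded trace}
This example is not part of the proof. It shows that $\sol(I,R)$ can be nonempty while $\rsol(I,R)$ is empty, so that Theorems~\ref{first} and~\ref{second} apply where the original statements give no information.

Let $k\ge1$ and $M(\bx,\bx')=G_1(\bx-\bx')$. This kernel is proper: $\OM$ multiplies Fourier transforms by a Gaussian, so it is strictly positive and self-adjoint, and its range contains every function whose Fourier transform is in $C_c^\infty(\R^n)$. Let $T_0=1\otimes\delta^{n-k}$, take a dense sequence $\{\phi_j\}$ in $\Sw$, and put
\[
I(f)=\sum_{j\ge1}2^{-j}\min\{1,|\langle f-T_0,\phi_j\rangle|\}.
\]
Then~\eqref{continuity} holds by dominated convergence, and $T_0$ is the only minimizer. Lemma~\ref{recovery} with $\lambda_i=i$ gives $h_i\wto T_0$ with $I(h_i)+\lambda_iR(h_i)\to0$. Since $m(\lambda_i)\ge0$, this sequence solves~\eqref{penalized}, and Theorem~\ref{first} gives $\sol(I,R)=\{T_0\}$.

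Suppose that $f_i\in\Sw$, $f_i\wto T_0$ and $\Tr M_{f_i}\le C$. For $t>0$ let $u_t=G_1(\cdot-t\mathbf e_1)$, so that $\OM u_t=G_{\sqrt2}(\cdot-t\mathbf e_1)$ and $\|u_t\|_M\le\gamma$. Then
\[
(4\pi)^{-(n-k)/2}\,t=\langle x_1T_0,\OM u_t\rangle=\lim_i\big|\langle x_1f_i|M|u_t\rangle\big|\le\gamma\sqrt C,
\]
which fails for large $t$. Hence $\rsol(I,R)=\emptyset$.

\end{document}
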